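\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}

\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Universality Meets Parallel Compressed Sensing: A Tradeoff Between Measurements, Reads and Errors in Noisy Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
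Parallel compressed sensing splits reconstruction among processors that each see only a few measurements. It relies on a permutation that is either matched to the signal model or independent of the signal. We determine, up to logarithmic factors, the cost of dropping this assumption in support recovery at constant signal-to-noise ratio. The signals have length $n$ and at most $s$ nonzero entries, each of magnitude at least one. White Gaussian noise of expected energy $s/\gamma$, with $\gamma\ge1$, is added before sampling. Consider any fixed matrix with $m\le n/2$ rows and any randomized, adaptive decoder that decides each entry from $q$ linear combinations of the measurements. We prove that some signal causes $\Omega(s^2/(\gamma mq\log n))$ wrong decisions on average, whenever this quantity lies between a large constant and $s$. Conversely, one small sensing matrix and several fixed permutations leave only $O(s^2\log^4n/(mq))$ wrong decisions, provided that $\log^3n\lesssim q\le s$ and $s\log^2n\lesssim m\le n$. In this setting, permuted parallel compressed sensing is therefore nearly optimal among all linear schemes. The noiseless case remains open.
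\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, parallel processing, permutation, local decoding, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Compressed sensing (CS) recovers a signal ${\bf x}\in\R^n$ with at most $s$ nonzero entries from $m\ll n$ linear measurements $\bPhi{\bf x}$ \cite{Donoho,CandesTao}. One of its main attractions is \emph{universality}. A single matrix $\bPhi$ with the restricted isometry property (RIP) and $O(s\log n)$ rows serves all such signals, so the encoder needs no knowledge of where the nonzero entries are likely to be. Reconstruction, however, is global: standard decoders use all the measurements to determine any one entry.

Block-diagonal matrices are a natural way to break this task into small pieces. They are used for images in \cite{Gan}. Their RIP is shown in \cite{Eftekhari} to depend on the sparsity basis, and their finite-size phase transitions are analyzed in \cite{Monajemi}. The starting point of the present paper is the parallel CS scheme of Fang, Vorobyov, Jiang and Taheri \cite{Fang}. There the signal is arranged as a 2D array and permuted, and each column is sampled and reconstructed separately. The required RIP order is the largest sparsity level of a column, and a zigzag scan is shown to lower it for signals that follow a layer model. When no model is available, a random permutation is suggested in \cite{Fang2}. Randomized hashing likewise allows single entries to be recovered from a few measurements \cite{CountSketch,SHOFA}.

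These parallel schemes give up universality. Either the encoder knows the distribution of the support, or the signal is assumed to be independent of the random matrix. The basic question left open is whether this sacrifice is necessary. Can one \emph{fixed} matrix with about $s$ rows allow every entry of every sparse signal to be found from a few measurements?

If a processor always reads the same $q$ measurements, its entry can in general be hidden behind $q$ other entries. The difficulty lies with processors that choose their reads at random, and randomness can be very powerful here. Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV} give a fixed \emph{nonlinear} encoding of all $s$-element sets into $O(s\log n)$ bits, such that membership is decided with small error by \emph{one} random read. Local decoding of sparse binary sequences is studied further in \cite{Pananjady}, and communication costs of CS decoding circuits are bounded in \cite{LiBakshiGrover}. We are not aware of an earlier lower bound that rules out a linear analogue of the encoding in \cite{BMRV} with polylogarithmically many reads.

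Lower bounds of order about $s^2$ are known for other tasks. They hold for disjunct matrices in group testing \cite{DyachkovRykov}, and for entrywise estimation when the noise is chosen adversarially after the matrix \cite{NNW,ChenLiTianZhu}. The latter bounds apply even to decoders that read everything, so they do not measure the cost of reading little. In the problem considered here the noise is random, and a centralized decoder needs only $O(s\log n)$ measurements.

In this paper the question is answered for support recovery at constant signal-to-noise ratio (SNR). Suppose that each entry is decided from $q$ reads, and let $L$ be the expected number of wrong decisions on the worst signal. In the parameter range stated in Corollary~\ref{cor:tradeoff}, the best linear scheme satisfies
\begin{equation}
\label{eq:informal}
m\cdot q\cdot L= s^2\quad\text{up to powers of }\log n .
\end{equation}

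The paper makes three contributions. First, we prove the lower bound in (\ref{eq:informal}) for every matrix with at most $n/2$ rows. The decoder may be randomized, adaptive and computationally unbounded, and each read may be an arbitrary linear combination of the measurements. In particular, if $m$ is within logarithmic factors of $s$, then reliably deciding a single entry takes nearly $s$ reads. Second, we show that the architecture of \cite{Fang}, used with several fixed permutations and a majority vote, attains (\ref{eq:informal}) with a simple iterative column decoder. Third, for the case in which every entry must be decided reliably, we show that explicit cyclic shifts can serve as the permutations. The lower bound is the main result. The constructions combine known tools, which are credited where they are used.

Section~\ref{sec:par} defines the model and states the lower bound. Section~\ref{sec:perm} constructs the permutations. Section~\ref{sec:ex} combines the two bounds and gives examples, and Section~\ref{sec:conc} concludes. The lower bound is proved in the Appendix.

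\section{Parallel Reconstruction}
\label{sec:par}
Let $\cX_s$ be the set of real vectors with at most $s$ nonzero entries, each of magnitude at least $1$. Throughout, $s\le n$ and $n\ge2$. A signal ${\bf x}\in\cX_s$ of length $n$ is sampled as
\begin{equation}
\label{eq:model}
{\bf y}=\bPhi({\bf x}+\sigma\bzeta),\qquad \bzeta\sim\mathcal N({\bf 0},{\bf I}_n),\qquad \sigma^2=\frac{s}{\gamma n},
\end{equation}
where $\bPhi\in\R^{m\times n}$ is fixed and $\gamma\ge1$. The noise has expected energy $s/\gamma$, so $\gamma$ is the SNR of a signal with $s$ unit entries. Noise is added before sampling, as in \cite{NoiseFolding}, and hence no normalization of $\bPhi$ is needed. The task is to decide, for each $i$, whether $x_i$ is zero.

\subsection{Reconstruction of a Single Column}
\begin{mydef}[\cite{CandesTao}]
The restricted isometry constant $\delta_k$ of a matrix ${\bf A}$ is the least $\delta$ such that $\big|\|{\bf Av}\|_2^2-\|{\bf v}\|_2^2\big|\le\delta\|{\bf v}\|_2^2$ for every ${\bf v}$ with at most $k$ nonzero entries.
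\end{mydef}

We use two standard facts \cite[Chs.~6 and 9]{FoucartRauhut}. First, if a set $T$ and the support of ${\bf v}$ together contain at most $k$ indices, then
\begin{equation}
\label{eq:ripfact}
\|(({\bf I}-{\bf A}^T{\bf A}){\bf v})_T\|_2\le\delta_k\|{\bf v}\|_2 .
\end{equation}
Second, there is an absolute constant $C_0\ge2000$ with the following property. Whenever
\begin{equation}
\label{eq:K}
K=\lceil C_0k\ln n\rceil\le M\le n,
\end{equation}
some ${\bf A}\in\R^{K\times M}$ has $\delta_{3k}\le1/12$ and spectral norm at most $3\sqrt{M/K}$. Indeed, a Gaussian matrix with entry variance $1/K$ has both properties with high probability. We fix such an ${\bf A}$.

The next lemma uses a variant of iterative hard thresholding \cite{IHT}. See \cite{Ndaoud} for related support recovery results.

\begin{mylemma}
\label{lem:column}
Assume (\ref{eq:K}). Let ${\bf x}\in\cX_k$ have length $M$, and let $\bet$ have independent centered Gaussian entries of variance at most $k/M$. With probability at least $1-n^{-4}$, the support of ${\bf x}$ is found from ${\bf y}={\bf A}({\bf x}+\bet)$ by $O(\log(2+\|{\bf y}\|_2))$ thresholding iterations.
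\end{mylemma}
\begin{IEEEproof}
Let $S$ be the support of ${\bf x}$, let $\tilde{\bf x}$ be the least-squares fit to ${\bf y}$ supported on $S$, and put ${\bf c}={\bf A}^T({\bf y}-{\bf A}\tilde{\bf x})$. Then ${\bf c}$ vanishes on $S$. Each of the numbers $\tilde x_j-x_j$ with $j\in S$, and $c_j$ with $j\notin S$, is the inner product of ${\bf A}\bet$ with a fixed vector of squared norm at most $12/11$. Its variance is thus at most $(12/11)\cdot9k/K\le10/(C_0\ln n)$. All $M$ numbers have magnitude at most $1/4$, except with probability $2n^{1-C_0/320}\le n^{-4}$. Assume that this event holds.

Start from ${\bf x}^0={\bf 0}$. Given ${\bf x}^t$, form
\[
{\bf v}={\bf x}^t+{\bf A}^T({\bf y}-{\bf A}{\bf x}^t)=\tilde{\bf x}+{\bf c}+\beps,\qquad
\beps=({\bf I}-{\bf A}^T{\bf A})({\bf x}^t-\tilde{\bf x}).
\]
Obtain ${\bf u}$ from ${\bf v}$ by zeroing all entries of magnitude at most $1/2$, and let ${\bf x}^{t+1}$ keep the $k$ largest entries of ${\bf u}$ in magnitude.

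If $j\notin S$ and $u_j\ne0$, then $|\varepsilon_j|>1/4$, so $|u_j|\le2|\varepsilon_j|$. If $j\in S$ and $u_j=0$, then $|\varepsilon_j|\ge|\tilde x_j|-1/2\ge|\tilde x_j|/3$, because $|\tilde x_j|\ge3/4$. In the remaining cases $u_j-\tilde x_j$ equals $0$ or $\varepsilon_j$. Hence $|u_j-\tilde x_j|\le3|\varepsilon_j|$ for all $j$.

Let $T$ be the union of $S$ and the support of ${\bf x}^{t+1}$. Since ${\bf x}^{t+1}$ is a best $k$-term approximation of ${\bf u}_T$, (\ref{eq:ripfact}) gives
\[
\|{\bf x}^{t+1}-\tilde{\bf x}\|_2\le2\|{\bf u}_T-\tilde{\bf x}\|_2\le6\|\beps_T\|_2\le\tfrac12\|{\bf x}^t-\tilde{\bf x}\|_2 .
\]
As $\|\tilde{\bf x}\|_2\le2\|{\bf y}\|_2$, the error falls below $1/2$ after the stated number of iterations. The nonzero entries of both ${\bf x}^t$ and $\tilde{\bf x}$ exceed $1/2$ in magnitude, so their supports then coincide.
\end{IEEEproof}

With $M=n$ and $k=s$, Lemma~\ref{lem:column} shows that a centralized decoder solves our problem with $O(s\ln n)$ measurements, provided that $\lceil C_0s\ln n\rceil\le n$.

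\subsection{A New Lower Bound for Arbitrary Sensing Matrices}
\begin{mydef}
A \emph{$q$-local decoder} consists of one procedure for each entry $i$. The procedure chooses ${\bf u}_1,\dots,{\bf u}_q\in\R^m$ in turn and \emph{reads} the numbers ${\bf u}_l^T{\bf y}$. It then declares $x_i$ to be zero or nonzero. Its choices and its decision are arbitrary measurable functions of its earlier reads and of a random seed. The seed is independent of ${\bf x}$ and $\bzeta$, and may be shared by all procedures. An \emph{error} is a wrong declaration.
\end{mydef}

The parallel CS architecture of \cite{Fang} is the special case in which $\bPhi$ is a permuted block-diagonal matrix and each procedure reads the measurements of one column.

\begin{mythm}
\label{thm:lower}
In the model (\ref{eq:model}), let $m\le n/2$, and let $L$ be an integer such that
\begin{equation}
\label{eq:hyp}
1\le L\le s/4\qquad\text{and}\qquad \gamma\,m\,q\,L\,\ln n\le10^{-5}s^2 .
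\end{equation}
For every $\bPhi\in\R^{m\times n}$ there is a set $\cT$ of $L$ entries with the following property. For every $q$-local decoder, some nonnegative signal ${\bf x}\in\cX_s$ causes at least $0.45L$ errors in $\cT$ in expectation. If $n\ge s^2$, the nonzero entries of ${\bf x}$ can be taken in $[1,\,1+6\sqrt{(\ln n)/\gamma}\,]$.
\end{mythm}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

On the entries in $\cT$, the decoder is thus hardly better than a coin toss.

\begin{mycor}
\label{cor:each}
In the model (\ref{eq:model}), suppose that a $q$-local decoder errs with probability at most $1/3$ on each entry of each ${\bf x}\in\cX_s$. Then
\[
m>\min\Big\{\frac n2,\ \frac{10^{-5}s^2}{\gamma q\ln n}\Big\}.
\]
\end{mycor}
\begin{IEEEproof}
Otherwise $m\le n/2$ and the second condition in (\ref{eq:hyp}) holds with $L=1$. That condition forces $s\ge4$, so Theorem~\ref{thm:lower} applies and gives an error probability of at least $0.45$.
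\end{IEEEproof}

The idea of the proof is as follows. The null space of $\bPhi$ contains a vector that equals $1$ at a target entry and has little energy elsewhere. Adding it to the signal would change the target invisibly, but would destroy sparsity. We therefore add a random sparse vector whose \emph{mean} is this null vector. Its small entries are placed on top of entries that are already nonzero, and whose amplitudes are slightly uncertain. The decoder sees only the deviation from the mean. For $L=1$ and constant SNR, any $q$ reads capture about $mq/s^2$ nats of this deviation, even if they are chosen adaptively.

Theorem~\ref{thm:lower} also covers two related settings. It applies if white noise of variance at least $\sigma^2\|\bPhi\|^2$ is added after sampling instead, where $\|\cdot\|$ is the spectral norm, because a decoder for (\ref{eq:model}) can simulate the additional noise. It also applies, with $q^R$ in place of $q$, to networks with $R$ layers in which every processor reads at most $q$ values from the preceding layer.

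\section{Permutation}
\label{sec:perm}
Arrange the signal as an $M\times N$ array ${\bf X}$ with $n=MN$. We use $d$ fixed permutations $\text{P}_1,\dots,\text{P}_d$ of its positions, and call each permuted array a \emph{view}. The encoder computes ${\bf A}\,\text{P}_a({\bf X})$ for $a=1,\dots,d$, where the array includes the noise in (\ref{eq:model}). This takes $dNK$ measurements.

The \emph{voting decoder} draws $r=\lceil24\ln n\rceil$ views independently and uniformly. It applies Lemma~\ref{lem:column} to all their columns in parallel, and decides each entry by a majority of the $r$ columns that contain it. This decoder is nonadaptive and $rK$-local, and it reads only individual measurements. Hashing into small CS problems and then voting was used by Indyk \cite{Indyk}.

\subsection{Acceptable Families of Permutations}
In \cite{Fang}, a permutation is acceptable for a given signal if it lowers the largest column sparsity. We need a version of this notion that covers all supports at once.

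\begin{mydef}
Given a set $S$ of positions, a column of a view is \emph{overloaded} if it holds more than $k$ positions of $S$. A position is \emph{blocked} if its column is overloaded in more than $d/4$ views. The family of permutations is \emph{$(s,k,L)$-acceptable} if fewer than $L$ positions are blocked for every $S$ with $|S|\le s$.
\end{mydef}

\begin{mylemma}
\label{lem:vote}
Assume (\ref{eq:K}), $k\ge s/N$ and $d\le n$, and let the family be $(s,k,L)$-acceptable. For every ${\bf x}\in\cX_s$, the voting decoder makes fewer than $L$ errors with probability at least $1-2n^{-2}$.
\end{mylemma}
\begin{IEEEproof}
We have $\sigma^2\le s/(MN)\le k/M$. There are at most $n^2$ columns in all views together. By Lemma~\ref{lem:column}, all those that are not overloaded are decoded correctly, except with probability $n^{-2}$.

Consider a position that is not blocked. By Hoeffding's inequality, its column is overloaded in at least half of the drawn views with probability at most $e^{-r/8}\le n^{-3}$. A union bound over the positions finishes the proof.
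\end{IEEEproof}

\subsection{Random Permutations and Cyclic-shift Permutations}
\begin{mylemma}
\label{lem:random}
Let $8s\le n$, $k\ge\max\{120s/N,\,4\ln n\}$ and $1\le L\le s/k$. There is an $(s,k,L)$-acceptable family of $d=\lceil32s\ln n/(kL)\rceil$ permutations, and $d\le n$.
\end{mylemma}
\begin{IEEEproof}
The hypotheses give $32\ln n\le d\le8s\le n$ and $L\le N/120$. Choose the permutations independently and uniformly. It suffices to treat sets with $|S|=s$.

We first bound the number of overloaded columns. Fix $S$ and $b$ columns of one view. They cannot all be overloaded if $kb>s$. Otherwise, this happens with probability at most
\begin{equation}
\label{eq:overload}
\binom sk^b\Big(\frac{M}{n-s}\Big)^{kb}\le\Big(\frac{2es}{kN}\Big)^{kb}\le e^{-kb}.
\end{equation}
Put $B=\lceil4s\ln n/k\rceil$, and note that $dN\le n^2\le e^{k/2}$. By independence of the views, some $S$ overloads $B$ of the $dN$ columns with probability at most $n^s(dN)^Be^{-kB}\le n^{-s}$.

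Next, fix a set of $L$ positions and reveal their images one at a time in each view. Call a step a \emph{repeat} if it lands in a column of that view that is already occupied by one of these positions. Given the past, a step is a repeat with probability at most $LM/(n-L)\le1/60$. With $u=\lceil dL/8\rceil$, at least $u$ repeats occur with probability at most
\[
\binom{dL}{u}60^{-u}\le(8e/60)^u\le e^{-dL/8}\le n^{-4L}.
\]
There are at most $n^L$ such sets, and $n^{-s}+n^{-3L}<1$. Hence some family has fewer than $B$ overloaded columns for every $S$, and fewer than $dL/8$ repeats for every set of $L$ positions.

If $L$ positions were blocked for this family, they would occupy more than $dL/4-dL/8\ge4s\ln n/k$ distinct overloaded columns. That is at least $B$ columns, a contradiction.
\end{IEEEproof}

\begin{mythm}
\label{thm:upper}
There is an absolute constant $C$ such that the following holds in the model (\ref{eq:model}). Let
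\begin{equation}
\label{eq:range}
C\ln^3n\le q\le s\qquad\text{and}\qquad Cs\ln^2n\le m\le n .
\end{equation}
There is a fixed scheme of the above form, with at most $m$ measurements and at most $q$ reads per entry, that makes at most $Cs^2\ln^4n/(mq)$ errors with probability at least $1-2n^{-2}$ on every ${\bf x}\in\cX_s$. In particular, it recovers the whole support with this probability if $mq>Cs^2\ln^4n$.
\end{mythm}
\begin{IEEEproof}
Put $k=\lfloor c_1q/\ln^2n\rfloor$, $N=\lceil120s/k\rceil$ and $M=\lceil n/N\rceil$, where $c_1$ is a small absolute constant. Pad the signal with zeros to length $n'=MN$, and use the lemmas with $n'$ in place of $n$. For large $C$ we have $n'\le2n$ and $\ln n'\le2\ln n$. The noise variances are at most $2s/n'\le k/M$, which is all that the proof of Lemma~\ref{lem:vote} needs of them.

Choose $c_1$ so that $rK\le q$ and $k\le s/2$. We have $NK\le C_1s\ln n$ for an absolute constant $C_1$. For large $C$, (\ref{eq:range}) therefore gives $K\le M$, $k\ge4\ln n'$ and $8s\le n'$. Put
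\[
L=\lceil128\,C_1s^2\ln^2n/(km)\rceil .
\]
For large $C$ we also have $L\le s/k$. Lemma~\ref{lem:random} gives an acceptable family with $d\le128s\ln n/(kL)$, so $dNK\le m$. By Lemma~\ref{lem:vote}, with the stated probability the number of errors is at most $L-1=O(s^2\ln^4n/(mq))$.
\end{IEEEproof}

For $L=1$ the permutations can be made explicit by the polynomial construction of Kautz and Singleton \cite{KautzSingleton}. Let $N$ be prime, and let $h\ge1$ be an integer with $M\le N^h$. Label the rows of ${\bf X}$ by distinct polynomials over $\mathbb F_N$ with degree at most $h$ and zero constant term. For $a\in\mathbb F_N$, the \emph{cyclic-shift permutation} $\text{P}_a$ shifts the row labeled $\varphi$ cyclically by $\varphi(a)$ places.

\begin{mylemma}
\label{lem:shift}
The $N$ cyclic-shift permutations are $(s,k,1)$-acceptable for $k=\lceil4hs/N\rceil$.
\end{mylemma}
\begin{IEEEproof}
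Distinct positions $(\varphi,c)$ and $(\varphi',c')$ share a column in view $a$ exactly when $a$ is a root of the nonzero polynomial $\varphi+c-\varphi'-c'$. This happens in at most $h$ views. A given position therefore meets other positions of $S$ at most $hs$ times in total. It meets at least $k$ of them whenever its column is overloaded, which can thus happen in at most $hs/k\le N/4$ views.
\end{IEEEproof}

Suppose in addition that $N\le hs$ and that (\ref{eq:K}) holds. Reading just one random view then decides each entry correctly with probability at least $3/4-n^{-4}$. This scheme has $m=N^2K$ and $q=K$, so $mq=O(h^2s^2\ln^2n)$.

\section{The Tradeoff and Examples}
\label{sec:ex}
Let $L^*(m,q)$ be the infimum, over all matrices with $m$ rows and all $q$-local decoders, of the worst-case expected number of errors on $\cX_s$.

\begin{mycor}
\label{cor:tradeoff}
In the model (\ref{eq:model}), assume (\ref{eq:range}), $m\le n/2$ and $\gamma mq\ln n\le10^{-5}s^2$. Then
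\[
\frac{2\cdot10^{-6}}{\gamma\ln n}\cdot\frac{s^2}{mq}\ \le\ L^*(m,q)\ \le\ (C+1)\ln^4n\cdot\frac{s^2}{mq}.
\]
\end{mycor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} with $L=\lfloor10^{-5}s^2/(\gamma mq\ln n)\rfloor$. This integer is at least $1$, and it is at most $s/4$ because $m\ge s$. For the upper bound, apply Theorem~\ref{thm:upper}. Its failure event adds at most $2/n\le1$ to the expected number of errors.
\end{IEEEproof}

As examples, let $\gamma$ be constant and $n=s^3$, ignore logarithmic factors, and require every entry to be decided correctly with probability $2/3$. By Corollary~\ref{cor:each} and Theorem~\ref{thm:upper}, the optimal number of measurements is $s^2$ for polylogarithmically many reads and $s^{3/2}$ for $\sqrt s$ reads. It comes down to $s$ only when each procedure makes about $s$ reads, which is as many as a centralized decoder needs.

For comparison, suppose that a single uniformly random permutation is drawn \emph{after} the signal has been fixed. Take $k=\lceil4\ln n\rceil$ and $N=\lceil120s/k\rceil$. By (\ref{eq:overload}) and Lemma~\ref{lem:column}, the whole support is then recovered with high probability from $O(s\ln n)$ measurements, with $O(\ln^2n)$ reads per entry. Thus, with $q$ reads per entry, universality multiplies the number of measurements by about $s/q$. This factor is roughly the number of columns that are decoded in parallel.

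\section{Conclusion and Discussion}
\label{sec:conc}
For support recovery at constant SNR, the tradeoff between measurements, reads and errors has been determined up to logarithmic factors in the range of Corollary~\ref{cor:tradeoff}. The reliance of parallel CS on a signal model, or on a permutation independent of the signal, cannot be removed by a better matrix or by a randomized decoder. When neither is available, repeating one small matrix over several permutations is nearly the best that any linear scheme can do.

Two gaps remain. The bounds differ by a factor $O(\gamma\log^5n)$, and Theorem~\ref{thm:lower} says nothing in the noiseless limit $\gamma\to\infty$. The second gap appears to be difficult. Suppose that every coordinate of a real linear code has $3s$ disjoint repair groups. Its parity-check matrix then has a noiseless $1$-local decoder, which reads the parity check of a random repair group. A noiseless version of Corollary~\ref{cor:each} would therefore give strong rate bounds for locally correctable codes over the reals. To our knowledge such bounds are open, and Dvir \cite{Dvir} has connected rate bounds for locally correctable codes to matrix rigidity.

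\section{Appendix: Proof of Theorem \ref{thm:lower}}
We choose the target set, define a random signal, bound what a fixed set of reads can reveal about it, and then pass to adaptive reads.

Enlarging the row space $\mathcal R$ of $\bPhi$ only helps the decoder, so we may assume that $\dim\mathcal R=m$. We may also assume that $q\le m$, since $m$ reads determine ${\bf y}$. Put
\[
\beta=\frac{64\gamma Lm}{s^2}.
\]
Condition (\ref{eq:hyp}) implies $n\ge s\ge263$, $\beta\le1$ and $\gamma\le s^2$. In particular, $1/n\le\sigma\le1$. The standard basis vectors are denoted by ${\bf e}_i$.

\subsection{The Target Set}
The following is a volume-sampling argument, as in \cite{AvronBoutsidis}.

\begin{mylemma}
\label{lem:targets}
There are a set $\cT$ of $L$ entries and vectors ${\bf f}_i\in\R^n$, $i\in\cT$, which vanish on $\cT$ and satisfy
\[
\bPhi({\bf e}_i+{\bf f}_i)={\bf 0},\qquad \sum_{i\in\cT}\|{\bf f}_i\|_2^2\le\frac{4Lm}{n}.
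\]
\end{mylemma}
\begin{IEEEproof}
Let ${\bf Q}$ be the orthogonal projector onto the null space of $\bPhi$, and let ${\bf Q}_T$ be its principal submatrix on a set $T$. The principal minors of order $l$ are nonnegative and sum to $\binom{n-m}{l}$. If ${\bf Q}_T$ is nonsingular, then
\[
\det{\bf Q}_T\cdot\tr{\bf Q}_T^{-1}=\sum_{i\in T}\det{\bf Q}_{T\setminus\{i\}} .
\]
The sum of the right-hand side over all such $T$ of size $L$ is at most $(n-L+1)\binom{n-m}{L-1}$. Dividing by $\binom{n-m}{L}$ shows that some $\cT$ of size $L$ satisfies
\[
\tr{\bf Q}_\cT^{-1}\le\frac{L(n-L+1)}{n-m-L+1}\le L+\frac{4Lm}{n},
\]
where we used $m\le n/2$ and $L\le n/4$.

Let ${\bf H}$ be the submatrix of ${\bf Q}$ formed by the columns in $\cT$, multiplied on the right by ${\bf Q}_\cT^{-1}$. The columns of ${\bf H}$ lie in the null space, and its rows in $\cT$ form the identity matrix. Moreover, ${\bf H}^T{\bf H}={\bf Q}_\cT^{-1}$. Writing the columns of ${\bf H}$ as ${\bf e}_i+{\bf f}_i$ and taking the trace gives the claim.
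\end{IEEEproof}

\subsection{The Random Signal}
For $j\notin\cT$, let $f_{ij}$ be the $j$-th entry of ${\bf f}_i$, and define
\[
F_j=\sum_{i\in\cT}f_{ij}^2,\qquad
p_j=\min\Big\{1,\ \frac{s}{8n}+\frac{snF_j}{32Lm}\Big\},\qquad
b_{ij}=\frac{f_{ij}}{p_j},\qquad
B_j=\sum_{i\in\cT}b_{ij}^2 .
\]
By Lemma~\ref{lem:targets}, $\sum_jp_j\le s/4$. If $p_j<1$, then $p_j^2\ge s^2F_j/(64Lm)$ by the arithmetic--geometric mean inequality, and also $p_j\ge snF_j/(32Lm)$. Since $B_j=F_j/p_j^2$, it follows that
\begin{equation}
\label{eq:Bj}
B_j\le\beta/\gamma\quad\text{and}\quad p_jB_j\le\beta\sigma^2\qquad\text{whenever }p_j<1 .
\end{equation}
If $p_j=1$, then $B_j=F_j\le4Lm/n$. Consequently, $B_j\le n$ for all $j$. If $n\ge s^2$, then $B_j\le1/\gamma$ for all $j$.

Take mutually independent fair bits $\theta_i\in\{0,1\}$ for $i\in\cT$, and $\xi_j\sim\text{Bernoulli}(p_j)$ and $g_j\sim\mathcal N(0,1)$ for $j\notin\cT$. Put $\xi_i=0$ for $i\in\cT$. The signal is
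\begin{equation}
\label{eq:ensemble}
x_i=\theta_i\quad(i\in\cT),\qquad x_j=\xi_j(1+\Delta_j+v_j)\quad(j\notin\cT),
\end{equation}
where
\[
v_j=\frac{g_j}{\sqrt\gamma}+\sum_{i\in\cT}\Big(\theta_i-\frac12\Big)b_{ij},\qquad
\Delta_j=2\sqrt{(\gamma^{-1}+B_j)\ln n}.
\]
This distribution does not depend on the decoder. Its support indicators are independent, as in the layer model of \cite{Fang}.

Each $v_j$ is centered and sub-Gaussian with variance proxy at most $\gamma^{-1}+B_j$, so $\Pr\{|v_j|>\Delta_j\}\le2n^{-2}$. Chebyshev's inequality gives $\Pr\{\sum_j\xi_j>3s/4\}\le1/s$. Let $\mathcal G$ be the event that none of these exceptions occurs. Then
\begin{equation}
\label{eq:good}
\Pr\{\mathcal G\}\ge1-3/s\ge0.98 .
\end{equation}
On $\mathcal G$, the signal is nonnegative and belongs to $\cX_s$, and each nonzero $x_j$ with $j\notin\cT$ lies in $[1,1+2\Delta_j]$. If $n\ge s^2$, then $2\Delta_j\le6\sqrt{(\ln n)/\gamma}$.

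Let ${\bf z}={\bf x}+\sigma\bzeta$. Given $\bxi$ and all the bits $\theta_i$, the vector ${\bf z}$ is Gaussian with covariance
\[
\bSig=\sigma^2{\bf I}+\gamma^{-1}\operatorname{diag}(\bxi).
\]
We have $\Delta_j\le n$ and $\sum_i|b_{ij}|\le\sqrt{LB_j}\le n$. So each entry of ${\bf z}$ has conditional mean at most $3n$ in magnitude and conditional variance at most $2$. Hence, for all values of $\bxi$ and the bits,
\begin{equation}
\label{eq:energy}
\E\{\|{\bf z}\|_2^2\mid\bxi,\boldsymbol\theta\}\le n^4 .
\end{equation}

From now on, fix $i\in\cT$. Changing $\theta_i$ from $0$ to $1$ leaves $\bSig$ unchanged and adds to the conditional mean the vector
\[
\bmu={\bf e}_i+\sum_{j\notin\cT}\xi_jb_{ij}{\bf e}_j .
\]
The essential property of the construction is that $\E\{\bmu\}={\bf e}_i+{\bf f}_i$ is orthogonal to $\mathcal R$.

\subsection{Fixed Reads}
For a $q\times n$ matrix ${\bf W}$ of rank $q$, define
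\[
Z({\bf W},\bxi)=({\bf W}\bmu)^T({\bf W}\bSig{\bf W}^T)^{-1}{\bf W}\bmu .
\]
The next proof uses a self-normalized exponential inequality \cite{BercuTouati} and the method of mixtures \cite{delaPena}.

\begin{mylemma}
\label{lem:fixed}
If the rows of a fixed matrix ${\bf W}$ are orthonormal and lie in $\mathcal R$, then
\[
\E\{\exp(Z({\bf W},\bxi)/(4\beta))\}\le n^q .
\]
\end{mylemma}
\begin{IEEEproof}
Fix ${\bf w}\in\mathcal R$ and put $a_j=b_{ij}w_j$. Since ${\bf w}$ is orthogonal to $\E\{\bmu\}$,
\[
{\bf w}^T\bmu=\sum_j(\xi_j-p_j)a_j .
\]
Here and in the rest of this proof, the sums run over $j\notin\cT$ with $p_j<1$. The terms with $p_j=1$ vanish.

For every real $a$ we have $e^{a-a^2/2}\le1+a+a^2/2$. This follows from $a-a^2/2\le\ln(1+a)$ when $a\ge0$, and from $e^a\le1+a+a^2/2$ when $a\le0$. Thus
\[
\E\{e^{\xi_j(a_j-a_j^2/2)}\}\le1+p_j(a_j+a_j^2/2)\le e^{p_j(a_j+a_j^2/2)} .
\]
By (\ref{eq:Bj}), $\sum_j(\xi_j+p_j)a_j^2\le\beta\,{\bf w}^T\bSig{\bf w}$. Independence of the $\xi_j$ now gives
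\begin{equation}
\label{eq:mgf}
\E\Big\{\exp\Big({\bf w}^T\bmu-\frac\beta2{\bf w}^T\bSig{\bf w}\Big)\Big\}\le1\qquad\text{for every }{\bf w}\in\mathcal R .
\end{equation}

Average (\ref{eq:mgf}) over ${\bf w}={\bf W}^T\boldsymbol\alpha$ with $\boldsymbol\alpha\sim\mathcal N({\bf 0},(\beta\sigma^2)^{-1}{\bf I}_q)$. Writing ${\bf G}={\bf W}\bSig{\bf W}^T$ and evaluating the Gaussian integral yields
\[
\E\Big\{\det({\bf I}+\sigma^{-2}{\bf G})^{-1/2}
\exp\Big(\frac{1}{2\beta}({\bf W}\bmu)^T({\bf G}+\sigma^2{\bf I})^{-1}{\bf W}\bmu\Big)\Big\}\le1 .
\]
The eigenvalues of ${\bf G}$ lie in $[\sigma^2,\sigma^2+\gamma^{-1}]$. Hence $({\bf G}+\sigma^2{\bf I})^{-1}\succeq\frac12{\bf G}^{-1}$, and the determinant is at most $(2+n/s)^q\le n^{2q}$. The claim follows.
\end{IEEEproof}

\subsection{Adaptive Reads}
Fix the seed of the procedure for entry $i$. Each read has the form ${\bf w}^T{\bf z}$ with ${\bf w}\in\mathcal R$. We may orthonormalize each new ${\bf w}$ against the earlier ones, skip redundant reads, and append further reads if necessary. The procedure then uses exactly $q$ orthonormal vectors ${\bf w}_1,\dots,{\bf w}_q\in\mathcal R$.

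Let ${\bf t}\in\R^q$ be the vector of answers, and let ${\bf W}({\bf t})$ be the matrix with rows ${\bf w}_l^T$. Its $l$-th row depends only on $t_1,\dots,t_{l-1}$.

\begin{mylemma}
\label{lem:adaptive}
Fix $\bxi$, and let ${\bf z}\sim\mathcal N(\bnu,\bSig)$ for some $\bnu$. Then ${\bf t}$ has a density bounded by $(2\pi\sigma^2)^{-q/2}$. The Kullback--Leibler divergence of this law from the law of ${\bf t}$ under ${\bf z}\sim\mathcal N(\bnu+\bmu,\bSig)$ equals $\frac12\E\{Z({\bf W}({\bf t}),\bxi)\}$, where the expectation is taken under the mean $\bnu$.
\end{mylemma}
\begin{IEEEproof}
By induction on $l$, the law of ${\bf z}$ given $t_1,\dots,t_{l-1}$ is its Gaussian law conditioned on the corresponding $l-1$ linear equations, with their coefficient vectors regarded as fixed.

Let $\tilde{\bf w}_l$ be ${\bf w}_l$ minus its projection onto the span of ${\bf w}_1,\dots,{\bf w}_{l-1}$, taken in the inner product defined by $\bSig$. Then $t_l$ is the sum of $\tilde{\bf w}_l^T{\bf z}$ and a function of the earlier answers that does not involve $\bnu$. Given those answers, $\tilde{\bf w}_l^T{\bf z}$ has law $\mathcal N(\tilde{\bf w}_l^T\bnu,\ \tilde{\bf w}_l^T\bSig\tilde{\bf w}_l)$. Euclidean orthonormality of the ${\bf w}_l$ gives $\|\tilde{\bf w}_l\|_2\ge1$. Every conditional variance is therefore at least $\sigma^2$, which proves the density bound.

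By the chain rule, the divergence equals
\[
\frac12\E\Big\{\sum_{l=1}^q\frac{(\tilde{\bf w}_l^T\bmu)^2}{\tilde{\bf w}_l^T\bSig\tilde{\bf w}_l}\Big\}.
\]
Invertible row operations on ${\bf W}$ do not change $Z({\bf W},\bxi)$, and the rows $\tilde{\bf w}_l^T$ make ${\bf W}\bSig{\bf W}^T$ diagonal. So the sum equals $Z({\bf W}({\bf t}),\bxi)$.
\end{IEEEproof}

\subsection{Completion of the Proof}
In addition to the seed, fix all the bits other than $\theta_i$. Let $P_0$ and $P_1$ be the joint laws of $(\bxi,{\bf t})$ for $\theta_i=0$ and $\theta_i=1$, and let $\E_0$ denote expectation under $P_0$. Abbreviate $Z=Z({\bf W}({\bf t}),\bxi)$. The law of $\bxi$ is the same in both cases, so Lemma~\ref{lem:adaptive} gives
\[
D(P_0\|P_1)=\tfrac12\E_0\{Z\}.
\]

Lemma~\ref{lem:fixed} does not apply directly, because ${\bf W}({\bf t})$ depends on $\bxi$. The density bound removes this dependence, in the manner of max-information arguments \cite{Dwork}. By Lemma~\ref{lem:adaptive}, Tonelli's theorem and then Lemma~\ref{lem:fixed},
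\begin{align*}
\E_0\Big\{\exp\Big(\frac{Z}{4\beta}-\frac{\|{\bf t}\|_2^2}{2n^4}\Big)\Big\}
&\le(2\pi\sigma^2)^{-q/2}\int_{\R^q}e^{-\|{\bf t}\|_2^2/(2n^4)}\,
\E_{\bxi}\big\{e^{Z({\bf W}({\bf t}),\bxi)/(4\beta)}\big\}\,d{\bf t}\\
&\le(n^2/\sigma)^q\,n^q\le n^{4q}.
\end{align*}
The rows of ${\bf W}({\bf t})$ are orthonormal, so $\|{\bf t}\|_2\le\|{\bf z}\|_2$. Jensen's inequality and (\ref{eq:energy}) give $\E_0\{Z\}\le4\beta(4q\ln n+1/2)$. Therefore, by (\ref{eq:hyp}),
\[
D(P_0\|P_1)\le9\beta q\ln n=\frac{576\,\gamma mqL\ln n}{s^2}\le0.00576 .
\]

By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is less than $0.054$. Since $\theta_i$ is a fair bit, any decision about $x_i=\theta_i$ based on ${\bf t}$ is wrong with probability greater than $0.47$. This holds for every seed and all values of the other bits, and hence also after averaging over them.

Summing over $i\in\cT$, the expected number of errors in $\cT$ under (\ref{eq:ensemble}) exceeds $0.47L$. By (\ref{eq:good}), outcomes outside $\mathcal G$ contribute at most $0.02L$. The variables that define ${\bf x}$ and $\mathcal G$ are independent of $\bzeta$ and of the seed. So some signal arising on $\mathcal G$ causes at least $0.45L$ errors in $\cT$ in expectation, and this signal has all the properties claimed in Theorem~\ref{thm:lower}. \hfill$\blacksquare$

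\end{document}
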